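# Modulus-based two-stage multisplitting iteration methods with small parameter matrices for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai and Zhang proved that the modulus-based synchronous two-stage multisplitting method converges for an $H_+$-matrix when its parameter matrix $\Omega$ dominates the diagonal $D$. Let $1-\delta$ be the spectral radius of the absolute Jacobi matrix. We show that, for $M$-matrices, this restriction costs order $1/\delta$ outer steps per digit in the worst case, however many inner sweeps are made. We then remove it. If the inner iteration is continued instead of restarted, and its iterates are averaged, the method converges for every $H_+$-matrix, every $H$-compatible two-stage multisplitting, every positive diagonal $\Omega$ and all numbers of inner sweeps. Overlapping multisplittings need a second, precomputed set of weights. With $\Omega=\sqrt\delta D$ and $\nu$ unrelaxed sweeps, $O(\delta^{-1/2}+(1-\varrho)^{-1}+(\nu\delta)^{-1})$ outer steps per digit suffice in a weighted norm, where $\varrho$ is the convergence factor of the linear multisplitting method for the comparison matrix. No symmetry is assumed. For $M$-matrices, nonoverlapping blocks and unrelaxed sweeps, we determine the worst-case rate up to absolute constants for all parameters. For the original method, with unrelaxed sweeps and either wide overlap or large parameters on the block interfaces, $\Omega$ may be lowered to order $(\ln\nu/\nu)D$, and in general no further.

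**Keywords** Linear complementarity problem · Modulus method · Matrix multisplitting · Two-stage iteration · Optimal parameter · Convergence rate

## 1 Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with
$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.$$
The modulus-based splitting methods of Bai [2] fix a positive diagonal matrix $\Omega$ and a constant $\gamma>0$, put $z=(|x|+x)/\gamma$, and solve
$$(\Omega+A)x=(\Omega-A)|x|-\gamma q.\tag{1}$$
Their attraction is that all subproblems are linear, with matrices that never change. Bai and Zhang parallelized them in [4] and added an inner iteration in [5].

The latter method uses a two-stage multisplitting of $A$. This consists of splittings $A=M_k-N_k$ and $M_k=F_k-G_k$ and nonnegative diagonal matrices $E_k$, $k=1,\dots,\ell$, with $\sum_kE_k=I$.

**Method 1.1** (The MSTM iteration method [5]) Fix positive integers $\nu_k$. Given $x^{(m)}$, processor $k$ starts from $x^{(m,k,0)}=x^{(m)}$ and solves
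$$(\Omega+F_k)x^{(m,k,j)}=G_kx^{(m,k,j-1)}+N_kx^{(m)}+(\Omega-A)|x^{(m)}|-\gamma q,\qquad j=1,\dots,\nu_k.$$
Then $x^{(m+1)}=\sum_kE_kx^{(m,k,\nu_k)}$.

Write $D=\operatorname{diag}(A)$, $B=D-A$ and $\delta=1-\rho(D^{-1}|B|)$. Theorem 4.1 of [5] gives convergence for all $\nu_k$ when $A$ is an $H_+$-matrix, the splittings are $H$-compatible and $\Omega\ge D$. Later work widened the range of the relaxation parameters [9], added a second half-step [21], and singled out $\Omega=D$ as the best choice in this range for one-stage relaxation [8]. Parameter selection is still listed as a challenge in the recent review [15].

These analyses bound the error componentwise by a nonnegative matrix, and such bounds cannot reach small $\Omega$. For $\Omega=\omega D$, the usual majorant $(\Omega+\langle M\rangle)^{-1}(|N|+|\Omega-A|)$ of an $H$-compatible splitting is convergent only if $\omega>1-\delta$. Recent computations with subdomain solves also keep $\Omega$ comparable with $D$ [12].

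A second stage is meant to trade synchronizations for local work. Yet in the experiments of [5] two inner sweeps were best. In this paper we determine how much the second stage can gain.

- With $\Omega\ge D$ it gains almost nothing. For every $M$-matrix and every $H$-compatible two-stage multisplitting, the worst-case convergence factor of Method 1.1 is at least $1-2\delta$, even with exact inner solves (Theorem 4.3).
- An *averaged* variant, called AMSTM, needs no condition on $\Omega$ or $\nu_k$. It replaces the term $1/\delta$ by $\delta^{-1/2}$, plus one term for the multisplitting and one for the inner sweeps. This holds for all $H_+$-matrices (Theorem 4.1 and Corollary 4.1).
- For $M$-matrices, nonoverlapping blocks and unrelaxed sweeps, our rate estimate is two-sided, and $\Omega=\sqrt\delta D$ is optimal up to an absolute constant (Theorem 4.2). For $M$-matrices, no stationary iteration for (1) with one modulus evaluation per step has a contraction factor below $1-2\sqrt\delta$ (Theorem 4.3).
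- For Method 1.1 itself, under the hypotheses of Theorem 4.4, $\nu$ sweeps lower the convergence threshold for $\Omega$ to the exact order $(\ln\nu/\nu)D$.

Several ingredients have precedents. With exact global solves the modulus iteration is a Peaceman–Rachford method, whose square-root law for symmetric positive definite matrices is classical [11, 18]. Bredies and Sun [7] allow any number of warm-started *symmetric* inner sweeps in the Douglas–Rachford method. Keeping both the last inner iterate and an average is the device behind the sliding methods of convex optimization [16, 17]. Two successive iterates also appear in the modulus-based methods of [20]. Here neither the matrix nor the sweeps are symmetric, and there is no objective function. We use a quadratic inequality for each row in place of the componentwise majorant.

Section 2 collects notation and lemmas, and Section 3 defines the new methods. The theorems are proved in Section 4 and applied to two examples in Section 5. Section 6 discusses their limits.

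## 2 Notations and lemmas

Inequalities, absolute values and squares of vectors are understood entrywise. We write $\mathbf 1$ for the vector of ones, $\omega_i$ for the diagonal entries of $\Omega$, and $\|x\|_W^2=x^TWx$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$.

An $M$-matrix has nonpositive off-diagonal entries and a nonnegative inverse. Given this sign pattern, it is equivalent to require $Av>0$ for some $v>0$, or $p^TA>0$ for some $p>0$ [6]. Throughout, $A$ is an $H_+$-matrix: its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. Thus $0<\delta\le1$.

A splitting $A=M-N$ is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$. We call a two-stage multisplitting *compatible* if all its splittings are $H$-compatible. With $D_k=\operatorname{diag}(F_k)$ and $L_k=D_k-F_k$, we then have $D_k\ge D$ and
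$$\langle A\rangle=D_k-|L_k|-|G_k|-|N_k|.\tag{2}$$
In particular, $\Omega+F_k$ is an $H_+$-matrix. If $A$ is an $M$-matrix, then $L_k,G_k,N_k\ge0$.

A compatible multisplitting is *unrelaxed* if all $D_k=D$. Then $G_k$ and $N_k$ have zero diagonals. Jacobi sweeps, Gauss–Seidel sweeps and exact solves on subdomains are of this kind.

The *convergence factor* $r$ of a method is the supremum, over $q$ and all initial data, of $\limsup_m\|\xi^{(m)}-\xi_*\|^{1/m}$. Here $\xi^{(m)}$ collects the vectors carried from one outer step to the next, and $\xi_*$ is its value at the solution.

**Lemma 2.1** [2, 3] *For every $q$, equation (1) has a unique solution $x_*$, and $z_*=(|x_*|+x_*)/\gamma$ is the unique solution of the LCP$(q,A)$.*

Conversely, every vector equals $x_*$ for some $q$. Our rates are expressed through
$$\chi(X)=\rho\big(\langle A\rangle^{-1}|X|\big),$$
which is monotone in $|X|$.

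**Lemma 2.2** *Let $\mu>0$.*

(i) *If $\mu\chi(X)<1$, then $\langle A\rangle-\mu|X|$ is an $M$-matrix. If $\langle A\rangle v\ge\mu|X|v$ for some $v>0$, then $\mu\chi(X)\le1$.*

(ii) *$\chi(D)=1/\delta$. For an $H$-compatible splitting $A=M-N$ we have $\chi(N)=\varrho/(1-\varrho)$, where $\varrho=\rho(\langle M\rangle^{-1}|N|)$. In particular, $\chi(B)<1/\delta$.*

(iii) *$\chi(\Omega)\max_i(a_{ii}/\omega_i)\ge1/\delta$.*

(iv) *If $X_1,X_2,X_3\ge0$ have off-diagonal parts at most $|B|$, then*
$$\chi(X_1+X_2+X_3)\le4\max\{1,\chi(X_1),\chi(X_2),\chi(X_3)\}.$$

*Proof* Parts (i) and (ii) are standard facts about regular splittings [6]. Part (iii) follows from (ii) by monotonicity.

For (iv) we use Kingman's geometric-mean argument [14]. Let $1/\mu$ exceed the maximum. Choose $v^{(l)}>0$ with $\langle A\rangle v^{(l)}\ge\mu X_lv^{(l)}$, and put $v_i=(v_i^{(1)}v_i^{(2)}v_i^{(3)})^{1/3}$. Hölder's inequality gives
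$$\sum_{j\ne i}\prod_l\big(|a_{ij}|+\mu(X_l)_{ij}\big)^{1/3}v_j\le\prod_l\big(a_{ii}-\mu(X_l)_{ii}\big)^{1/3}v_i .$$
On the left use $(1+t)^{1/3}\ge1+t/4$ for $0\le t\le1$. On the right use the arithmetic–geometric mean inequality. This yields $\langle A\rangle v\ge\frac\mu4(X_1+X_2+X_3)v$, and (i) applies. □

**Lemma 2.3** *Let $A$ be an $M$-matrix with $H$-compatible splittings $A=M-N$ and $M=F-G$. Put*
$$H=(\Omega+F)^{-1}G,\qquad R_j=\sum_{i=0}^{j-1}H^i(\Omega+F)^{-1}.$$
*Then $H$, $R_j$ and $I-R_jA$ are nonnegative. If $u\ge0$ and $Au\ge0$, then $R_j(\Omega+N)u\le u$ and $R_jGu\le ju$.*

*Proof* The matrix $\Omega+F$ is an $M$-matrix, and $R_j(\Omega+M)=I-H^j$. Hence $I-R_jA=H^j+R_j(\Omega+N)\ge0$. Applying this identity to $u$ gives the first inequality and, for $j=1$, also $Hu\le u$. The second follows from $R_jG=H+\dots+H^j$. □

## 3 The AMSTM iteration methods

In the variables $s^j=x^{(m,k,j)}+|x^{(m)}|$, the inner iteration of Method 1.1 reads
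$$(\Omega+F_k)s^j=G_ks^{j-1}+N_ky+2\Omega|x^{(m)}|-\gamma q.$$
Both $s^0$ and $y$ are reset to $x^{(m)}+|x^{(m)}|$ at each outer step, and only the last inner iterate is used. We drop the reset and use the mean of the inner iterates.

**Method 3.1** (The AMSTM iteration method) Let $\widetilde E_k$ be a second family of nonnegative diagonal matrices with sum $I$. Choose initial vectors $x^{(0)}$, $y^{(0)}$ and $s^{(0,k)}$. For $m=0,1,\dots$, processor $k$ starts from $s^{(m,k,0)}=s^{(m,k)}$ and solves
$$(\Omega+F_k)s^{(m,k,j)}=G_ks^{(m,k,j-1)}+N_ky^{(m)}+2\Omega|x^{(m)}|-\gamma q,\qquad j=1,\dots,\nu_k.\tag{3}$$
It keeps $s^{(m+1,k)}=s^{(m,k,\nu_k)}$ and forms $\bar s^{(m,k)}=\nu_k^{-1}\sum_{j=1}^{\nu_k}s^{(m,k,j)}$. Then
$$y^{(m+1)}=\sum_kE_k\bar s^{(m,k)},\qquad x^{(m+1)}=\sum_k\widetilde E_k\bar s^{(m,k)}-|x^{(m)}|,$$
and $z^{(m+1)}=(|x^{(m+1)}|+x^{(m+1)})/\gamma$.

The *standard start* is $y^{(0)}=s^{(0,k)}=x^{(0)}+|x^{(0)}|$. By (1), $x=x_*$ with $y=s=\gamma z_*$ is a fixed point. A step uses the same inner matrices as Method 1.1, one modulus evaluation and one synchronization.

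The weights $\widetilde E_k$ are specified in Theorem 4.1. For nonoverlapping blocks, the case used in the experiments of [5], they are simply the $E_k$.

**Method 3.2** (The block AMSTM iteration method) Suppose that each $E_k$ has entries $0$ and $1$ and commutes with $F_k$ and $G_k$. Apply Method 3.1 with $\widetilde E_k=E_k$, where processor $k$ computes and stores only the entries of its own block.

For Method 3.2 we put
$$F=\sum_kE_kF_k,\quad G=\sum_kE_kG_k,\quad \widehat G=\sum_k\nu_k^{-1}E_kG_k,\quad N=\sum_kE_kN_k,\quad M=F-G.$$
Then $A=M-N$, the matrices $F$ and $G$ are block diagonal, and the stored blocks form one vector $s^{(m)}$.

## 4 Convergence theory

We begin with Method 3.1. Put $\kappa=\max_{k,i}(D_k)_{ii}/\omega_i$. In the unrelaxed case this is $\max_ia_{ii}/\omega_i$.

**Theorem 4.1** *Let $A$ be an $H_+$-matrix with a compatible two-stage multisplitting. Let the positive diagonal matrix $\Omega$ and the integers $\nu_k\ge1$ be arbitrary. Suppose that $\mu>0$ and vectors $p_k\ge0$, with $p=\sum_kp_k>0$, satisfy*
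$$p_k^T\Big(\langle M_k\rangle-\mu\Omega-\frac{\mu}{\nu_k}|G_k|\Big)\ge(1+\mu)\,c^TE_k\quad(k=1,\dots,\ell),\qquad c^T:=\sum_lp_l^T|N_l|.\tag{4}$$
*Take $\widetilde E_k=\operatorname{diag}(p_k)\operatorname{diag}(p)^{-1}$. Then $z^{(m)}\to z_*$ in Method 3.1, for every $q$ and all initial vectors. With the standard start,*
$$\|x^{(m)}-x_*\|_W\le\sqrt{1+2\kappa}\;\beta^m\,\|x^{(0)}-x_*\|_W,\qquad \beta=1-\frac1{4(1+\kappa+1/\mu)}.\tag{5}$$
*Here $W=\operatorname{diag}(\omega_ip_i/v_i)$ for any $v>0$ with $\langle A\rangle v\ge0$. If $A$ is symmetric, one may take $W=\Omega$.*

*Proof* Let $V=\operatorname{diag}(v)$. Replace each matrix $X$ by $V^{-1}XV$, each iterate $x$ by $V^{-1}x$, and $p_k$ by $Vp_k$. We may then assume $v=\mathbf 1$.

Consider one outer step of two runs with the same $q$. Let $x$, $y$ and $s_k^j$ denote the differences of corresponding vectors, and mark new values by $+$. The difference $w$ of the two moduli satisfies $w^2\le x^2$. Put
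$$\phi_k=p_k^T(2\Omega x^2+|N_k|y^2),\qquad \psi_{k,j}=p_k^T|G_k|(s_k^j)^2,$$
$$\Phi=\sum_k\phi_k=2p^T\Omega x^2+c^Ty^2,\qquad \Psi=\sum_k\frac{\psi_{k,0}}{\nu_k},\qquad a=\frac1{\kappa+1/\mu}.$$

Fix $k$ and $j$, and write $s=s_k^j$. By (3),
$$u:=D_ks+\Omega(s-2w)=L_ks+G_ks_k^{j-1}+N_ky .$$
By (2), $(|L_k|+|G_k|+|N_k|)\mathbf 1\le D_k\mathbf 1$. The Cauchy–Schwarz inequality in each row therefore gives
$$D_k^{-1}u^2\le|L_k|s^2+|G_k|(s_k^{j-1})^2+|N_k|y^2 .$$
Expanding the first expression for $u$ gives
$$\begin{aligned}D_k^{-1}u^2&=D_ks^2+2\Omega\big[(s-w)^2-w^2\big]+D_k^{-1}\Omega^2(s-2w)^2\\&\ge(D_k-\mu\Omega)s^2+2\Omega\big[(1+2a)(s-w)^2-x^2\big],\end{aligned}$$
because $\mu s^2+\kappa^{-1}(s-2w)^2\ge4a(s-w)^2$.

Combine the two bounds, multiply by $p_k^T$, and use (4) with $D_k-|L_k|=\langle M_k\rangle+|G_k|$. Since $a\le\mu$,
$$(1+a)\big[2p_k^T\Omega(s_k^j-w)^2+c^TE_k(s_k^j)^2\big]+\Big(1+\frac\mu{\nu_k}\Big)\psi_{k,j}\le\psi_{k,j-1}+\phi_k.\tag{6}$$
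In particular, $\psi_{k,j}\le\psi_{k,j-1}+\phi_k$. Hence $\psi_{k,j}\ge\psi_{k,\nu_k}-\nu_k\phi_k$, and
$$\frac\mu{\nu_k}\psi_{k,j}\ge\frac a{2\nu_k}\psi_{k,j}\ge\frac a2\Big(\frac{\psi_{k,\nu_k}}{\nu_k}-\phi_k\Big).$$

Insert this in (6), average over $j$ and sum over $k$. The differences $\psi_{k,j}-\psi_{k,j-1}$ telescope to $\Psi^+-\Psi$, since the inner iteration is not reset. By convexity of the square and the definitions of $x^+$, $y^+$ and $\widetilde E_k$, the brackets contribute at least $\Phi^+$. Thus
$$(1+a)\Phi^++(1+\tfrac a2)\Psi^+\le(1+\tfrac a2)\Phi+\Psi .$$
So $\mathcal E=(1+a)\Phi+(1+\frac a2)\Psi$ satisfies
$$\mathcal E^+\le\frac{1+a/2}{1+a}\,\mathcal E\le\beta^2\mathcal E.\tag{7}$$
Taking the fixed point as the second run proves convergence.

Summing (4) over $k$ gives
$$\sum_kp_k^T(|N_k|+|G_k|)\le\sum_kp_k^TD_k\le\kappa p^T\Omega.$$
The standard start has $|y|,|s_k^0|\le2|x|$, so initially $\mathcal E\le2(1+a)(1+2\kappa)\|x\|_W^2$. At every step $\mathcal E\ge2(1+a)\|x\|_W^2$, and (5) follows.

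Finally, summing (4) in the original variables shows $p^T\langle A\rangle\ge0$. For symmetric $A$ we may therefore choose $v=p$. □

Condition (4) can always be met. Define the block matrices of order $\ell n$
$$\mathbf N=\big(|N_k|E_l\big)_{k,l=1}^\ell,\qquad \mathbf A=\operatorname{diag}(\langle M_k\rangle)-\mathbf N,\qquad \mathbf Q=\operatorname{diag}\big(\Omega+\nu_k^{-1}|G_k|\big)+\mathbf N.$$
If $\mathbf p$ stacks the $p_k$, then (4) reads $\mathbf p^T(\mathbf A-\mu\mathbf Q)\ge0$.

**Corollary 4.1** *Let $A$ be an $H_+$-matrix with a compatible two-stage multisplitting.*

(i) *There are weights $\widetilde E_k$, depending only on the multisplitting, with which $z^{(m)}\to z_*$ in Method 3.1 for all $\Omega$, $\nu_k$, $q$ and initial vectors.*

(ii) *Let the multisplitting be unrelaxed, $\Omega=\sqrt\delta D$, $\nu=\min_k\nu_k$ and $\varrho=\rho(\sum_kE_k\langle M_k\rangle^{-1}|N_k|)$. Then there are weights, independent of $q$, for which (5) holds with*
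$$\frac1{1-\beta}\le28\max\Big\{\frac1{\sqrt\delta},\ \frac1{1-\varrho},\ \frac1{\nu\delta}\Big\}.$$

*Proof* The matrix $\mathbf A$ maps $\ell$ stacked copies of $v$ to $\ell$ copies of $\langle A\rangle v$. Hence it is an $M$-matrix. Choose $\mathbf p>0$ with $\mathbf p^T\mathbf A>0$. For any $\Omega$ and $\nu_k$, (4) then holds with a small $\mu$. This proves (i).

For (ii), call the maximum $T$ and apply Lemma 2.2 to $\mathbf A$, writing $\chi_{\mathbf A}$ for its function $\chi$. Stacked vectors show that the diagonal part of $\mathbf A$, and hence also its off-diagonal part, has $\chi_{\mathbf A}\le1/\delta$. Therefore
$$\chi_{\mathbf A}(\operatorname{diag}(\Omega,\dots,\Omega))\le\delta^{-1/2},\qquad \chi_{\mathbf A}(\operatorname{diag}(\nu_k^{-1}|G_k|))\le(\nu\delta)^{-1}.$$
The matrices $\operatorname{diag}(\langle M_k\rangle)^{-1}\mathbf N$ and $\sum_kE_k\langle M_k\rangle^{-1}|N_k|$ have the same nonzero eigenvalues, so $\chi_{\mathbf A}(\mathbf N)=\varrho/(1-\varrho)$. Lemma 2.2(iv) gives $\chi_{\mathbf A}(\mathbf Q)\le4T$. Now take $1/\mu=5T$ and $\mathbf p=(\mathbf A-\mu\mathbf Q)^{-T}\mathbf 1$. □

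In general, then, the weights cost one preliminary linear solve. Method 3.2 needs none, and for $M$-matrices its rate can be determined.

**Theorem 4.2** *Let $A$ be an $H_+$-matrix, and let $r$ be the convergence factor of Method 3.2 for an unrelaxed multisplitting, with arbitrary $\Omega$ and $\nu_k$. Put*
$$Q=\Omega+|N|+|\widehat G|,\qquad \tau=\max_i\frac{a_{ii}}{\omega_i}+\chi(Q),\qquad \tau_*=\max\{\delta^{-1/2},\chi(N),\chi(\widehat G)\}.$$

(i) *$r\le1-1/(8\tau)$.*

(ii) *If $A$ is an $M$-matrix, then $r\ge1-121/\tau$.*

(iii) *$\tau\ge\tau_*$ for every $\Omega$, and $\tau\le5\tau_*$ for $\Omega=\sqrt\delta D$.*

*Proof* Lemma 2.2(iii) gives $\tau\ge2\delta^{-1/2}\ge2$. Together with monotonicity of $\chi$ and Lemma 2.2(iv), this proves (iii).

For (i), let $1/\mu=\chi(Q)+1$ and choose $p>0$ with $p^T(\langle A\rangle-\mu Q)>0$. The vectors $p_k=E_kp$ satisfy (4) and give $\widetilde E_k=E_k$. So (7) holds with $1/(1-\beta)=4(\tau+2)\le8\tau$. Entries of $y$ and $s$ that are absent from $\mathcal E$ belong to zero columns of $N$ and $G$, and do not affect the next step. On the remaining entries $\mathcal E^{1/2}$ is a norm. Hence $r\le\beta$.

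We prove (ii) in three steps.

*Step 1: excluded eigenvalues.* For $\Sigma=\operatorname{diag}(\sigma_i)$, let $\mathcal L(\Sigma)$ be the linear map $(x,y,s)\mapsto(x^+,y^+,s^+)$ obtained from one step by setting $q=0$ and replacing $|x|$ by $\Sigma x$.

If all $\sigma_i=\pm1$, choose $q$ with $x_*=\Sigma\mathbf 1$. Then $\mathcal L(\Sigma)$ propagates the error near the fixed point. Small errors stay small by (7), so $\rho(\mathcal L(\Sigma))\le r$. Thus $\det(\zeta I-\mathcal L(\Sigma))>0$ for $\zeta>r$. This determinant is affine in each $\sigma_i$. Consequently,
$$\mathcal L(\Sigma)\text{ has no real eigenvalue }\zeta>r\text{ whenever }|\Sigma|\le I.\tag{8}$$

*Step 2: the term $\chi(Q)$.* For $\zeta>0$, let $\mathcal B(\zeta)\ge0$ map $(y,s)$ to the mean and the last of the inner iterates that start from $s$ with right-hand side $(N+\frac{2\zeta}{1+\zeta}\Omega)y$. An eigenvector of $\mathcal B(\zeta)$ for the eigenvalue $\zeta$ extends to one of $\mathcal L(I)$ by $x=\frac\zeta{1+\zeta}y$. The Perron root of $\mathcal B(\zeta)$ is continuous and bounded in $\zeta$. So (8) implies $\rho(\mathcal B(\zeta))<\zeta$ for all $\zeta>r$.

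Take $\zeta=(1+r)/2$ and a nonzero $u\ge0$ with $Qu=\chi(Q)Au$. Start from $y=s=u$. On block $k$, for $j\le\nu_k$, Lemma 2.3 gives
$$u-s^j=R_j\Big(Au+\frac{1-\zeta}{1+\zeta}\Omega u\Big)\le\Big(\frac2{\chi(Q)}+\frac{1-\zeta}{1+\zeta}\Big)u .$$
Hence
$$\zeta>\rho(\mathcal B(\zeta))\ge1-\frac2{\chi(Q)}-\frac{1-\zeta}{1+\zeta}.$$
Since $\zeta/(1+\zeta)\ge1/3$, it follows that
$$\chi(Q)<\frac{12}{1-r}.\tag{9}$$

*Step 3: the term $a_{ii}/\omega_i$.* Now put $\mu=(1-r)/12$, $t=(1-r)/52$ and $\zeta=1-t$. By (9) there is $v>0$ with $Av\ge\mu Qv$. We use the norm $\max_i|x_i|/v_i$.

On block $k$, the matrix $H=(\Omega+F)^{-1}G$ has norm at most $(1+\mu/\nu_k)^{-1}$. Therefore $\|(I-H^{\nu_k})^{-1}\|\le1+1/\mu\le1/(4t)$. Define, block by block,
$$\bar H=\frac1{\nu_k}\sum_{j=1}^{\nu_k}H^j,\qquad Z=\big[I-t(I-H^{\nu_k})^{-1}(I-\bar H)\big]^{-1}.$$
Then $\|Z\|\le2$.

Given any $\bar s$, run the inner iteration from $s=Z\bar s$ with right-hand side $b=(\Omega+M)\bar s-t\widehat Gs$. Its last iterate is
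$$H^{\nu_k}s+(I-H^{\nu_k})\bar s-t\bar Hs=\zeta s.$$
Summing the inner equations then shows that the mean of the iterates is $\bar s$.

Put $K=\Omega+M-\zeta^{-1}N-t\widehat GZ$. Suppose that $x\ne0$ is a null vector of $K(\zeta I+\Sigma)-2\Omega\Sigma$, and let $\bar s=(\zeta I+\Sigma)x$. Then $b=N\bar s/\zeta+2\Omega\Sigma x$, so $(x,\bar s/\zeta,Z\bar s)$ is an eigenvector of $\mathcal L(\Sigma)$ for $\zeta$. By (8), this cannot happen when $|\Sigma|\le I$.

Fix $i$ and set $\sigma_j=-\zeta$ for $j\ne i$. The determinant of $K(\zeta I+\Sigma)-2\Omega\Sigma$ becomes a positive multiple of $K_{ii}(\zeta+\sigma_i)-2\omega_i\sigma_i$. It is positive at $\sigma_i=-\zeta$ and cannot vanish on $[-1,-\zeta]$. Hence $tK_{ii}<2\omega_i$.

Since $\|D^{-1}\widehat GZ\|\le2$, we have $K_{ii}\ge(1-2t)a_{ii}\ge\frac{25}{26}a_{ii}$. Thus $a_{ii}/\omega_i<109/(1-r)$. Adding (9) proves (ii). □

The next theorem shows what the condition $\Omega\ge D$ costs. It also limits what any other linear inner solver, including an exact or multilevel one, can achieve.

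**Theorem 4.3** *Let $A$ be an $M$-matrix.*

(i) *For every compatible two-stage multisplitting and all $\nu_k$, Method 1.1 has $r\ge1-2/\chi(\Omega)$. In particular, $r\ge1-2\delta$ if $\Omega\ge D$.*

(ii) *Let $\Omega$ be arbitrary, and consider an iteration*
$$\xi^{(m+1)}=S\xi^{(m)}+U|x^{(m)}|+Yq,$$
*where $x^{(m)}$ consists of the first $n$ entries of $\xi^{(m)}$, and the matrices $S,U,Y$ do not depend on $m$ or $q$. Suppose that for every $q$ it has a fixed point beginning with $x_*$. Then its Lipschitz constant in any norm is at least $(1-\sqrt\delta)/(1+\sqrt\delta)$.*

*Proof* (i) Choose $q$ with $x_*>0$. On the positive orthant the error is propagated by $I-2RA$, where $R=\sum_kE_kR_{\nu_k}^{(k)}$ is formed from the matrices of Lemma 2.3.

The matrix $I-RA$ is nonnegative. Its Perron root $\lambda$ is at most $1$, because $(I-RA)v\le v$ when $v>0$ and $Av>0$. Take a nonzero $u\ge0$ with $\Omega u=\chi(\Omega)Au$. Lemma 2.3 gives $RAu\le u/\chi(\Omega)$, so $\lambda\ge1-1/\chi(\Omega)$. A small error along the Perron vector is multiplied by $2\lambda-1$ at each step, which proves (i).

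(ii) The argument is related to Rump's sign-real spectral radius [19]. We may assume $\delta<1$. Let $\lambda$ be a Lipschitz constant, and put $\mathcal L(\Sigma)\xi=S\xi+U\Sigma x$.

For sign matrices $\Sigma$ these maps are derivatives of the iteration map. By convexity, $\|\mathcal L(\Sigma)\|\le\lambda$ whenever $|\Sigma|\le I$. If $|\Sigma|\le tI$ with $t\ge1$, then
$$\mathcal L(\Sigma)=\tfrac{t+1}2\mathcal L(\Sigma/t)-\tfrac{t-1}2\mathcal L(-\Sigma/t)$$
has norm at most $t\lambda$.

Consider the pairs $(x,w)$ for which some $\xi$ beginning with $x$ satisfies
$$\xi=S\xi+Uw+\gamma^{-1}Y\big[(\Omega-A)w-(\Omega+A)x\big].$$
They form a linear space containing every $(x,|x|)$, so they fill $\mathbb R^{2n}$. Therefore, if $(\Omega+A)-(\Omega-A)\Sigma$ is singular, then $\mathcal L(\Sigma)$ has the eigenvalue $1$, and $t\lambda\ge1$.

Let $\vartheta=\max\{\chi(\Omega),\max_ia_{ii}/\omega_i\}\ge\delta^{-1/2}$ and $t=(\vartheta+1)/(\vartheta-1)$. If $\vartheta=\chi(\Omega)$, singularity occurs for $\Sigma=tI$. If $\vartheta=a_{ii}/\omega_i$, it occurs for $\sigma_i=-t$ and $\sigma_j=-1$, $j\ne i$. Hence $\lambda\ge(\vartheta-1)/(\vartheta+1)$. □

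Finally we ask how small $\Omega$ may be in Method 1.1 itself. Let $\nu\le\min_k\nu_k$. We assume that there is a matrix $N$ such that, for every $k$,
$$|N_k|=|N|+|N_k-N|,\qquad E_k|B-N|^j|N_k-N|=0\quad(0\le j\le\nu-2).\tag{10}$$
Let $\Gamma$ index the nonzero columns of $N$, and let $D_\Gamma$ be $D$ with its entries outside $\Gamma$ set to zero. There are two main cases.

- For the block choice $M_k=D-E_kBE_k$ of [5], (10) holds with $N=B-\sum_kE_kBE_k$. Then $\Gamma$ is the interface.
- If the rows of $N_k$ vanish within graph distance $\nu-2$ of the support of $E_k$, then (10) holds with $N=0$. Then $\Gamma$ is empty.

**Theorem 4.4** *Let $0<\varepsilon\le1$ and $\nu\ge8$.*

(i) *Suppose that $(1+\varepsilon)^\nu\ge\nu^5$. Let $A$ be an $H_+$-matrix with an unrelaxed multisplitting satisfying (10), let all $\nu_k\ge\nu$, and let $\Omega\ge\varepsilon D+D_\Gamma$. Then Method 1.1 is a contraction in a diagonally weighted Euclidean norm, with factor at most*
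$$1-\frac1{16\,(\varepsilon^{-1}+\chi(\Omega))}.$$

(ii) *Suppose that $(1+\varepsilon)^\nu\le\nu$. Then there are an $M$-matrix $A$ and a vector $q$ for which Method 1.1, with $\ell=1$, $N_1=0$, $\Omega=\varepsilon D$ and $\nu$ Jacobi sweeps, fails to converge to the solution for almost every initial vector.*

*Proof* (i) Let $x$, $w$ and $x^+$ be the differences of two iterates, of their moduli and of their successors. Put $C=B-N$, and define $\bar x$ by
$$(\Omega+D-C)\bar x=Nx+(\Omega-A)w.$$
Subtracting this from the inner equations gives $x^+=\bar x+K(x-\bar x)$, where $H_k=(\Omega+F_k)^{-1}G_k$ and
$$K=\sum_kE_k\Big[H_k^{\nu_k}+\sum_{j=0}^{\nu_k-1}H_k^j(\Omega+F_k)^{-1}(N_k-N)\Big].$$

*Normalization.* Let $1/\mu=\frac43\chi(\Omega)$. By Lemma 2.2(i) and diagonal scaling, we may assume $D=I$ and $|B|\mathbf 1\le(I-\mu\Omega)\mathbf 1$.

We may also assume that $L_k$, $G_k$, $N_k-N$ and $N$ are nonnegative. To see this, use the doubling of [13]. Replace each vector $x$ by $(x,-x)$, and each of these matrices, as well as $\Omega$ and $E_k$, by $\left(\begin{smallmatrix}X_+&X_-\\X_-&X_+\end{smallmatrix}\right)$, where $X_\pm$ are its positive and negative parts. The four matrices add up to $B$ without cancellation. Hence the linear relations, the row sums, (10) and $w^2\le x^2$ are preserved.

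Choose $p>0$ with $p^TB\le p^T$, and put $\eta_i=(p^TN)_i/p_i$. Then $0\le\eta_i\le1$, and $\eta_i=0$ outside $\Gamma$. The hypothesis on $\Omega$ gives $\eta_i\le\omega_i$ and $\omega_i^2-\eta_i\ge\varepsilon(\omega_i+\eta_i)$. Treating $\omega_i\le2$ and $\omega_i>2$ separately, and using $\mu\omega_i\le1$, we obtain
$$(\omega_i-1)^2+1\le\frac{2(\omega_i^2-\eta_i)}{\varepsilon^2},\qquad(\omega_i+\eta_i)\Big(\frac1{\mu\omega_i}+\frac{(\omega_i-1)^2}{\omega_i^2-\eta_i}\Big)\le\Lambda:=\frac3\mu+\frac1\varepsilon.\tag{11}$$

*The exact step.* Put $y=\bar x+w$, $d=w-\bar x$ and $u=y-\Omega d$. The equation for $\bar x$ says $u=Cy+N(x+w)$. Hence
$$\sum_jc_{ij}(y_j-u_i)^2+\sum_jn_{ij}(x_j+w_j-u_i)^2=\big(Cy^2+N(x+w)^2\big)_i-\big(2-(B\mathbf 1)_i\big)u_i^2 .$$
With $\mathcal G=\sum_{i,j}p_ic_{ij}(y_j-u_i)^2$, it follows that
$$\mathcal G+\sum_ip_i(1+\mu\omega_i)u_i^2\le\sum_ip_i\big[(1-\eta_i)y_i^2+\eta_i(x_i+w_i)^2\big].$$
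Now use $y_id_i=w_i^2-\bar x_i^2$, $y_i^2=2\bar x_i^2+2w_i^2-d_i^2$, $(x_i+w_i)^2\le2x_i^2+2w_i^2$ and $w_i^2\le x_i^2$. With $\pi_i^0=p_i(\omega_i+\eta_i)$ and $\Delta=\sum_i\pi_i^0(x_i^2-\bar x_i^2)$, we get
$$\mathcal G+\sum_ip_i\big[(\omega_i^2-\eta_i)d_i^2+\mu\omega_iu_i^2\big]\le2\Delta.\tag{12}$$
We also have
$$2\bar x_i=u_i+(\omega_i-1)d_i,\qquad 2(\bar x_i-\bar x_j)=(u_i-y_j)+(\omega_i-1)d_i+d_j.$$
The Cauchy–Schwarz inequality, (11) and (12) therefore give
$$\sum_i\pi_i^0x_i^2\le\Big(\frac\Lambda2+1\Big)\Delta,\qquad \mathcal D:=\sum_{i,j}p_ic_{ij}(\bar x_i-\bar x_j)^2\le\frac{3\Delta}{\varepsilon^2}.\tag{13}$$

*The truncation.* Put $X=(I+\Omega)^{-1}C$. It is the sum of three nonnegative parts, coming from $L_k$, $G_k$ and $N_k-N$. Expanding the inverses writes each bracket in $K$ as a sum of distinct words in these parts. A word shorter than $\nu$ ends with the third part and, by (10), is annihilated by $E_k$. Thus $0\le K\le\sum_{l\ge\nu}X^l$.

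With $\tilde p=(I+\Omega)p$ we have
$$X\mathbf 1\le\frac{\mathbf 1}{1+\varepsilon},\qquad \tilde p^TX\le\frac{\tilde p^T}{1+\varepsilon},\qquad \tilde p_iX_{ij}=p_ic_{ij}.$$
Apply the Cauchy–Schwarz inequality along each path of length $l$, as in the comparison of Dirichlet forms [10]. With $\theta=\sum_{l\ge\nu}l^2(1+\varepsilon)^{1-l}$, we obtain
$$K\mathbf 1\le\theta\mathbf 1,\qquad\tilde p^TK\le\theta\tilde p^T,\qquad\sum_{i,j}\tilde p_iK_{ij}(\bar x_i-\bar x_j)^2\le\theta\mathcal D.\tag{14}$$
The hypothesis implies $\nu\varepsilon\ge\nu\ln(1+\varepsilon)\ge4$. Hence $l^2\le\nu^2(1+\varepsilon)^{(l-\nu)/2}$ for $l\ge\nu$. As $1-(1+\varepsilon)^{-1/2}\ge\varepsilon/4$,
$$\theta\le\frac{8\nu^2}{\varepsilon(1+\varepsilon)^\nu}\le\frac8{\varepsilon\nu^3}\le\frac{\varepsilon^2}8 .$$

Define $\pi$ by $\pi=\pi^0+K^T\pi$. Since $\frac\varepsilon2\tilde p\le\pi^0\le\tilde p$, we have $\pi\le\tilde p/(1-\theta)$ and $\pi^0\le\pi\le2\pi^0$. Squaring $x^+=\bar x+K(x-\bar x)$ and completing a square gives
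$$\begin{aligned}(x_i^+)^2&\le\bar x_i^2+\sum_jK_{ij}\big[2\bar x_i(x_j-\bar x_j)+\theta(x_j-\bar x_j)^2\big]\\&\le\bar x_i^2+\sum_jK_{ij}\Big[x_j^2-\bar x_j^2+\frac{(\bar x_i-\bar x_j)^2}{1-\theta}\Big].\end{aligned}$$
Multiply by $\pi_i$ and sum. By (13), (14) and $\theta/(1-\theta)^2\le\varepsilon^2/6$,
$$\pi^T(x^+)^2\le\pi^Tx^2-\Delta+\frac{\theta\mathcal D}{(1-\theta)^2}\le\pi^Tx^2-\frac\Delta2\le\Big(1-\frac1{2(\Lambda+2)}\Big)\pi^Tx^2 .$$
Since $\Lambda+2\le4(\varepsilon^{-1}+\chi(\Omega))$, this proves (i).

(ii) Let $A=I-b\Pi$, where $\Pi$ is the cyclic shift of order $n$ and $0<b<1$. Choose $q$ with $x_*>0$, and now put $\theta=(1+\varepsilon)^{-\nu}$. On the positive orthant the iteration matrix has the eigenvalues
$$\zeta(\lambda)=1-\frac{2(1-\theta\lambda^\nu)(1-\lambda)}{1+\varepsilon-\lambda},\qquad\lambda^n=b^n .$$
Taylor expansion gives
$$|\zeta(e^{\mathrm i\varphi})|^2=1+\frac{4\theta}\varepsilon\big(\nu-f(\varepsilon)\big)\varphi^2+O(\varphi^3),\qquad f(\varepsilon)=\frac{(1+\varepsilon)^\nu-1}2+\sum_{j=1}^\nu(1+\varepsilon)^{-j}.$$
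The function $f$ is convex and $f(0)=\nu$. At $\varepsilon_0=\nu^{1/\nu}-1\ge(\ln\nu)/\nu$ we have
$$f(\varepsilon_0)\le(\nu-1)\Big(\frac12+\frac1{\ln\nu}\Big)<\nu.$$
So $f<\nu$ on $(0,\varepsilon_0]$. For large $n$ and all $b$ close to $1$, some eigenvalue therefore has modulus greater than $1$.

The determinant of each of the $2^n$ affine pieces of the iteration is a polynomial in $b$. It is nonzero at $b=0$, because $\varepsilon\le\varepsilon_0<1$. We can thus choose $b$ so that all pieces are invertible, and then preimages of null sets are null.

An orbit converging to $x_*$ eventually stays in the positive orthant. It must then lie in the stable affine subspace through $x_*$, which is proper. Such orbits start in a null set. Since $z_*>0$, the same holds for orbits with $z^{(m)}\to z_*$. □

The threshold for $\varepsilon$ thus lies between $\nu^{1/\nu}-1$ and $\nu^{5/\nu}-1$ for large $\nu$. Both bounds have order $\ln\nu/\nu$ and are independent of $n$ and $\delta$.

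## 5 Examples

We evaluate the bounds for two grid problems with $n=n_o^2$ unknowns. No timings are reported. As in [5], each processor owns consecutive grid lines and $M_k=D-E_kBE_k$. The inner iteration is Gauss–Seidel.

**Example 5.1** Let $A$ be the five-point Dirichlet Laplacian, with $D=4I$ and $h=1/(n_o+1)$. Then $4h^2\le\delta=1-\cos\pi h\le\pi^2h^2/2$.

The vector $N\mathbf 1$ is constant on grid lines, and its values on the lines sum to $2(\ell-1)$. The entries of $\operatorname{tridiag}(-1,2,-1)^{-1}$ are at most $1/(4h)$. Comparison with the one-dimensional problem gives $\chi(N)\le\ell/(2h)$ and $\chi(D_\Gamma)\le2\ell/h$. Theorems 4.2–4.4 yield the following convergence factors.

| Method | $\Omega$ | Inner sweeps | Convergence factor |
|---|---|---|---|
| 1.1 | $\ge D$ | any number, or exact solves | $\ge1-\pi^2h^2$ |
| 1.1 | $\sqrt\delta D+D_\Gamma$ | $O(h^{-1}\ln h^{-1})$ suffice | $\le1-h/(136\ell)$ |
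| 3.2 | $\sqrt\delta D$ | $\lceil1/(\ell h)\rceil$, or exact solves | $\le1-h/(20\ell)$ |

Method 3.2 thus needs $O(\ell/h)$ synchronizations per digit instead of order $h^{-2}$, while the number of sweeps remains $O(h^{-2})$. If the blocks are factorized once, the number of block solves per processor also drops to $O(\ell/h)$.

**Example 5.2** Let $A$ be the nonsymmetric matrix of [5, Example 5.1]. Its diagonal blocks are $\operatorname{tridiag}(-1,4,-1)$, and its first two block superdiagonals are $-I$. Take
$$\Omega=n_o^{-1/2}D,\qquad \nu_k\ge\sqrt{n_o},\qquad 1/\mu=4\sqrt{n_o}+\ell,\qquad v=\mathbf 1.$$
On the $j$th grid line, owned by processor $k$, let $p$ equal $j(1+\mu)^k$.

On that line, $p^T(A-\mu N)$ is at least $2(1+\mu)^k$ and $\mu p^T(\Omega+\widehat G)$ is at most $2(1+\mu)^k$. So (4) holds with $p_k=E_kp$, and $1\le p_i\le3n_o$. By (5), Method 3.2 with the standard start reduces the Euclidean error by a factor $\mathrm{tol}$ within
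$$O\big((\sqrt{n_o}+\ell)\ln(n_o/\mathrm{tol})\big)$$
outer steps. For comparison, the times in [5, Table 2] suggest a count roughly proportional to $n_o$ for Method 1.1 with $\Omega=D$.

## 6 Concluding remarks

For $M$-matrices, the condition $\Omega\ge D$ prevents the second stage from reducing the order of the number of synchronizations. Continuing and averaging the inner iteration removes this condition for all $H_+$-matrices and compatible multisplittings. With $\Omega=\sqrt\delta D$ and enough unrelaxed sweeps, the bound on outer steps matches the bound $O((1-\varrho)^{-1})$ for multisplitting methods that solve complementarity subproblems [1], up to an added term $\delta^{-1/2}$. For contraction factors on $M$-matrices, Theorem 4.3(ii) shows that this term is the price of fixed linear subproblems.

The constants have not been optimized, and practical speed remains to be tested. Theorem 4.3(ii) does not exclude a better asymptotic factor for a different iteration, or gains from varying $\Omega$ between steps. The best exponent in Theorem 4.4, between $1$ and $5$, is left open.
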